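# A Short Convergence Proof for Multi-Sweep Asynchronous SOR on Linear Complementarity Problems with a Positive-Diagonal H-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the theorem of De Leone, Mangasarian and Shiau on multi-sweep asynchronous successive overrelaxation (SOR) for the nonsymmetric linear complementarity problem. The matrix is assumed to have a positive diagonal and a comparison matrix with a nonnegative inverse. The relaxation factor lies in $(0,1]$, or in the larger interval indicated by those authors. One inequality between upper limits yields convergence, existence and uniqueness together. No weighted norm, fixed point theorem or induction over groups of iterations is needed. As in the original proof, the step is scaled by the inverse diagonal and each update applies the projected map to the vector that was read. Two examples show that these conventions cannot be omitted.

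**Key Words:** Linear complementarity, asynchronous iteration, SOR, M-matrix, asymptotic center

**Abbreviated Title:** A Short Proof for Asynchronous SOR

## 1. Introduction

Given $M\in R^{n\times n}$, not necessarily symmetric, and $q\in R^n$, the linear complementarity problem asks for a vector $z$ such that

$$Mz+q\ge 0,\quad z\ge 0,\quad z^T(Mz+q)=0. \tag{1.1}$$

De Leone, Mangasarian and Shiau [4, Theorem 2.5] showed that their multi-sweep asynchronous SOR algorithm converges to the unique solution of (1.1) for relaxation factors in $(0,1]$, provided that $M$ has a positive diagonal and its comparison matrix has a nonnegative inverse. Their proof rests on the regular splitting theorem [10] and on Baudet's convergence theorem for asynchronous iterations [1].

The simplest earlier route that I know is the weighted maximum norm argument [2, Chapter 6], [7]. Liu and Li [8, Theorem 3.1] carry it out for a multisplitting method for (1.1). It has four stages:

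1. Construct a positive weight vector and a constant $\gamma<1$ for which the iteration map is a contraction.
2. Obtain a solution from a separate existence theorem, such as Banach's.
3. Show by induction that the iterates stay in a box around that solution.
4. Divide time into epochs and show by a second induction that the box shrinks by the factor $\gamma$ in each epoch.

The last two stages can be packaged as a lemma on scalar sequences [6], but the weights and the solution must still be supplied first.

The proof below dispenses with the first two stages and with the epochs. It bounds the iterates directly, and then shows that the midpoint of their lower and upper limits is both their limit and a solution. Each of these steps comes down to multiplying a vector inequality by the nonnegative inverse that the hypothesis provides. The spectral assertions of the theorem follow in the same way.

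Two ideas are borrowed. Locating a fixed point by minimizing the upper limit of the distance to a sequence is Edelstein's method of the asymptotic center [5], used here one coordinate at a time. Bounding a running maximum and then passing to upper limits is familiar from small-gain theorems [3] and from M-matrix stability criteria for delay equations [11]. A matrix small-gain argument is applied to asynchronous optimization in [12]. The contribution of this note is to combine the two ideas so that no solution has to be known in advance. I have not seen this done for asynchronous iterations.

Section 2 states the algorithm and proves all three parts of the convergence theorem (Theorem 2.5). It also proves the extension to overrelaxation that [4] states without a detailed proof (Corollary 2.6). None of the cited results is assumed. Section 3 gives two examples concerning the formulation of the algorithm.

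The notation is as follows. Inequalities, absolute values, maxima, minima, and upper and lower limits of vectors and matrices are taken entry by entry, and $z_+:=\max\{z,0\}$. Row $j$ of a matrix $A$ is $A_j$, and its spectral radius is $\rho(A)$. The diagonal part $D$ of $M$ is assumed throughout to have positive diagonal entries. The comparison matrix is $C(M):=D-|M-D|$. The matrix $M$ is strictly diagonally dominant if $M_{jj}>\sum_{\ell\ne j}|M_{j\ell}|$ for every $j$.

## 2. The Multi-Sweep Asynchronous SOR Algorithm and Its Convergence

For a relaxation factor $\omega>0$ define

$$F(x):=\big(x-\omega D^{-1}(Mx+q)\big)_+ . \tag{2.1}$$

At step $i$ the components in a set $J_i\subseteq\{1,\dots,n\}$ are recomputed from a vector $y^i$ whose entries may be out of date.

**2.1 Asynchronous SOR Algorithm** Choose $x^0\in R^n$. For $i=0,1,\dots$ set

$$x_j^{i+1}=\begin{cases}F_j(y^i)&\text{if } j\in J_i,\\ x_j^i&\text{otherwise,}\end{cases}\qquad y^i_\ell:=x_\ell^{s(i,\ell)}. \tag{2.2}$$

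Here every index $j$ belongs to infinitely many $J_i$, and for each $\ell$

$$0\le s(i,\ell)\le i,\qquad s(i,\ell)\to\infty\ \text{ as } i\to\infty. \tag{2.3}$$

The $k$-sweep algorithm DASORk of [4] is the case in which $x^0\ge0$, each $J_i$ has one element, and $s(i,\ell)\ge\max\{0,i-k\}$. This identification uses two conventions on which the proof in [4] also depends. The new value of component $j$ is printed there as

$$\big(x_j^i-\omega E_{jj}(M_jy^i+q_j)\big)_+ , \tag{2.4}$$

with $E$ a positive diagonal matrix. First, $E=D^{-1}$, as specified in [4, Lemma 2.3]. Second, the new value is taken to be $F_j(y^i)$, as the appeal to Baudet's theorem requires. This agrees with (2.4) when $y_j^i=x_j^i$, as happens when no other processor overwrites component $j$ during its computation. Section 3 shows that the theorem is false if either convention is simply dropped.

The whole proof uses one observation. If $(I-A)^{-1}$ exists and is nonnegative, then multiplying $(I-A)u\le c$ by it gives

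$$u\le c+Au\ \Longrightarrow\ u\le (I-A)^{-1}c;\qquad\text{in particular,}\quad 0\le u\le Au\ \Longrightarrow\ u=0. \tag{2.5}$$

The first result is a form of Baudet's theorem [1]. The simplification lies in its proof.

**2.2 Theorem** Let $F:R^n\to R^n$ be any map satisfying

$$|F(x)-F(y)|\le A|x-y|\quad\text{for all } x,y\in R^n, \tag{2.6}$$

where $A\ge0$ and $(I-A)^{-1}\ge 0$. Then every sequence generated from $F$ as in Algorithm 2.1 converges, and its limit is the unique fixed point of $F$.

**Proof** Fix $N$ and let $m:=\max_{0\le i\le N}|x^i|$. For $i\le N$, each $x_j^i$ is either $x_j^0$ or a value $F_j(y^t)$ with $t<i$, and then $|y^t|\le m$. So (2.6) gives

$$m\le |x^0|+|F(0)|+Am.$$

By (2.5), $m$ has a bound independent of $N$. Hence the vector

$$e(z):=\limsup_{i\to\infty}|x^i-z|$$

is finite for every $z\in R^n$.

For large $i$ we have $x_j^i=F_j(y^t)$, where $t$ is the last step before $i$ with $j\in J_t$. This $t$ tends to infinity with $i$, because $j$ is updated infinitely often. Also $\limsup_t|y^t-z|\le e(z)$ by (2.3). Taking upper limits in $|F_j(y^t)-F_j(z)|\le A_j|y^t-z|$ therefore gives

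$$e(F(z))\le A\,e(z)\quad\text{for all } z\in R^n. \tag{2.7}$$

Let $a:=\liminf x^i$ and $b:=\limsup x^i$. Then $e(z)=\max\{b-z,\ z-a\}$, so the midpoint $\bar x:=(a+b)/2$ minimizes every component of $e$. Consequently

$$e(\bar x)\le e(F(\bar x))\le A\,e(\bar x).$$

By (2.5), $e(\bar x)=0$, and then $e(F(\bar x))=0$ as well. Thus $x^i\to\bar x=F(\bar x)$. If $z$ is any fixed point, (2.7) and (2.5) give $e(z)=0$, so $z=\bar x$. ∎

Two standard facts connect this result with problem (1.1). The description of solutions as fixed points is in [9, Lemma 2.1], and the fact about diagonal dominance is in [10, Theorem 6.2.17]. Their proofs are included for completeness. Put

$$B:=D^{-1}|M-D|,\qquad A_\omega:=|I-\omega D^{-1}M|=|1-\omega|\,I+\omega B. \tag{2.8}$$

For $0<\omega\le1$ these are the matrices $B$ and $A_\omega$ of [4].

**2.3 Lemma** For every $\omega>0$, the map (2.1) satisfies (2.6) with $A=A_\omega$, and its fixed points are exactly the solutions of (1.1).

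**Proof** Since $|\alpha_+-\beta_+|\le|\alpha-\beta|$ for real $\alpha,\beta$,

$$|F(x)-F(y)|\le|(I-\omega D^{-1}M)(x-y)|\le A_\omega|x-y|.$$

Moreover $z-F(z)=\min\{z,\ \omega D^{-1}(Mz+q)\}$, which vanishes exactly when (1.1) holds. ∎

**2.4 Lemma** If $M$ is strictly diagonally dominant, then $C(M)^{-1}$ exists and is nonnegative.

**Proof** If the smallest component $u_j$ of a vector $u$ is negative, then

$$(C(M)u)_j\le\Big(M_{jj}-\sum_{\ell\ne j}|M_{j\ell}|\Big)u_j<0.$$

Hence $C(M)u\ge0$ implies $u\ge0$. Applied to $\pm u$ in the null space, this shows that $C(M)$ is nonsingular. Applied to the columns of $C(M)^{-1}$, it shows that they are nonnegative. ∎

As in [1, 4], a map is called *contracting* if it satisfies (2.6) for some $A\ge0$ with $\rho(A)<1$.

**2.5 Convergence Theorem** Suppose that $M$ has a positive diagonal, and that $M$ is strictly diagonally dominant or $C(M)^{-1}\ge0$. Let $0<\omega\le1$. Then:

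(i) $\rho(B)<1$.

(ii) $\rho(A_\omega)<1$, and the map $F$ of (2.1) is contracting.

(iii) Problem (1.1) has exactly one solution, and every sequence generated by Algorithm 2.1 converges to it.

**Proof** By Lemma 2.4, $C(M)^{-1}\ge0$ in both cases. Since $I-A_\omega=\omega D^{-1}C(M)$,

$$(I-A_\omega)^{-1}=\omega^{-1}C(M)^{-1}D\ge0. \tag{2.9}$$

(i), (ii) If $A_\omega v=\lambda v$ with $v$ a complex vector and $|\lambda|\ge1$, then $|v|\le|\lambda v|\le A_\omega|v|$, so $v=0$ by (2.5). Hence $\rho(A_\omega)<1$, and $F$ is contracting by Lemma 2.3. Taking $\omega=1$ gives (i), since $A_1=B$.

(iii) By (2.9) and Lemma 2.3, Theorem 2.2 applies to $F$, and the fixed points of $F$ are the solutions of (1.1). ∎

**2.6 Corollary** Under the same assumptions on $M$, conclusions (ii) and (iii) hold for $0<\omega<2/(1+\rho(B))$.

**Proof** Only $\omega>1$ remains. The eigenvalues of $A_\omega$ are then $\omega-1+\omega\mu$, where $\mu$ runs over the eigenvalues of $B$. Thus $\rho(A_\omega)\le\omega-1+\omega\rho(B)<1$, and $(I-A_\omega)^{-1}=\sum_{p\ge0}A_\omega^p\ge0$. Apply Lemma 2.3 and Theorem 2.2. ∎

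Conclusion (iii) also holds when $D^{-1}$ in (2.1) is replaced by any positive diagonal $E$ with $\omega ED\le I$. The same proof applies with $A=|I-\omega EM|=I-\omega E\,C(M)$, for which $(I-A)^{-1}=\omega^{-1}C(M)^{-1}E^{-1}\ge0$.

## 3. Computational Examples

Two hand computations explain the conventions adopted after (2.4). In both, $n=1$, $M=1$, $q=-1$, $\omega=1$ and $x^0=0$. The assumptions of Theorem 2.5 on $M$ and $\omega$ hold, and the solution of (1.1) is $z=1$.

**3.1 Example (unrestricted scaling)** Take $E=2$ and no delay. Formula (2.4) becomes $x^{i+1}=(2-x^i)_+$, and the iterates are $0,2,0,2,\dots$.

**3.2 Example (a component overwritten during its own update)** Take $E=D^{-1}=1$ and $s(i,1)=\max\{0,i-1\}$, so that $y^i$ may differ from $x^i$. Formula (2.4), read literally, gives $x^1=1$ and $x^{i+1}=(x^i-x^{i-1}+1)_+$ for $i\ge1$. The iterates

$$0,\ 1,\ 2,\ 2,\ 1,\ 0,\ 0,\ 1,\ \dots$$

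have period six. With the same delays, (2.2) gives $x^i=1$ for all $i\ge1$.

Three conclusions may be drawn.

(a) The conventions of Section 2 take nothing away from what is proved in [4]. The argument there uses both, and the statement fails if either is omitted.

(b) Under the assumptions of Theorem 2.5 or Corollary 2.6, the proof also covers arbitrary starting points, simultaneous updates, and unbounded delays satisfying (2.3).

(c) The proof gives no rate of convergence, and the theorem of [4] asserts none. Weighted norms remain useful for rates [6], but convergence, existence and uniqueness follow without them.
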